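\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tD}{\tilde{D}}
\newcommand{\OPT}{\textnormal{\textsc{Opt}}}
\newcommand{\ROB}{\textnormal{\textsc{Rob}}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\E}{\mathbf{E}}
\let\Pr\relax
\DeclareMathOperator{\Pr}{\mathbf{Pr}}

\title{The Price of Strong Revenue Monotonicity\\ in Single-parameter Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an auctioneer knows only that its prior underestimates the true value distribution. How much of the prior's optimal revenue can it secure, if it may use any truthful auction? Myerson's auction secures all of it under matroid constraints, and may earn nothing in general. We determine the worst-case answer for general single-parameter environments. It is governed by the \emph{degree of complementarity} $d$, the largest number of bidders whose allocations rise together along an edge of the feasible polytope. We give an auction that secures an $\Omega(1/\sqrt d)$ fraction, regardless of the number of bidders, the shape of the prior, and the size of its error. For some environments no auction does better. The whole revenue can be secured for every prior if and only if $d=1$, a characterization that needs neither downward-closedness nor binary allocations. Finally, if the prior has relative error at most $\delta\le 1$, the tight loss factor is $\Theta(1+\delta\sqrt d)$.
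\end{abstract}

\section{Introduction}

The Bayesian theory of auctions starts from a prior on the bidders' values and asks for the truthful auction with the largest expected revenue. Myerson~\cite{Myerson} solved this problem for independent values. His auction converts each bid into an \emph{ironed virtual value}, picks the feasible allocation with the largest virtual welfare, and charges threshold prices.

The solution applies to every \emph{single-parameter environment}, that is, to every set of feasible allocations. Three examples will be useful.
\begin{enumerate}
\item[(E1)] At most $k$ bidders can be served.
\item[(E2)] The bidders come from disjoint regions, and each region has a minimum and a maximum number of bidders to be served.
\item[(E3)] The bidders come from disjoint neighborhoods of size $d$. Each neighborhood may get a public project, which then serves all of its members.
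\end{enumerate}
The first is a matroid. The other two are not even downward-closed, because the auctioneer cannot always turn away a bidder who declines to pay.

\subsection{Underestimated Priors and the Price of Monotonicity}

An auctioneer who is unsure of the true distribution $D$ may adopt a conservative prior $\tD$, one that $D$ stochastically dominates. It then hopes to earn at least $\OPT(\tD)$, the optimal revenue under the prior. Devanur, Huang, and Psomas~\cite{DHP} proved that Myerson's auction for $\tD$ does so under matroid constraints, a property known as \emph{strong revenue monotonicity}. Chen, Huang, Majdi, and Yan~\cite{CHMY} showed that the property fails for every other downward-closed set system, and that Myerson's auction can lose an unbounded factor with just three bidders. The cause is free riding. When complementary bidders all bid more than expected, none of them is pivotal, and their payments collapse.

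These negative results concern one particular auction, and the auctioneer is free to use another. We therefore ask: \emph{What fraction of $\OPT(\tD)$ can a single truthful auction guarantee on all distributions that dominate $\tD$?} We call the reciprocal of this fraction, for the worst prior, the \emph{price of strong revenue monotonicity} of the environment. Posting a price to the most profitable of the $n$ bidders shows that it is at most $n$. We know of no better earlier bound for general environments.

\paragraph{Our Contribution.}
Let $d$ be the largest number of bidders whose allocations increase when we move between adjacent vertices of the feasible polytope. It equals $1$ in (E1) and (E2), and equals the neighborhood size in (E3). It is at most $n$ in general, and at most $k$ for a set system of rank $k$.

Our main result is that the price is $O(\sqrt d)$ in every environment (Theorem~\ref{thm:main}). In particular, bounded complementarity gives a constant-factor guarantee for any number of bidders. The auction ignores most of the bids, simulates about half of the bidders using the prior, randomly scales the virtual values, and maximizes the resulting virtual welfare. A public project shows that the bound is tight for every $d$, against all truthful auctions (Theorem~\ref{thm:lower}).

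We also show that the price is exactly $1$ if and only if $d=1$ (Theorem~\ref{thm:exact}). This extends the characterization in~\cite{CHMY} from downward-closed set systems to all polytopes, and its negative direction from Myerson's auction to all auctions.

Tightness refers to the worst environment of each degree. Our hard instance is not downward-closed. For downward-closed set systems a standard random-price argument loses only a logarithmic factor, and we do not determine the worst price within that class.

\subsection{Nearly Accurate Priors}

A prior estimated from data is usually close to the truth. Chen et al.~\cite{CHMY} bounded the \emph{additive} loss of Myerson's auction in this case. The accuracy that they require grows with the number of bidders and the rank. It is natural to ask what accuracy a \emph{multiplicative} guarantee requires.

\paragraph{Our Contribution.}
Suppose that the prior is an underestimate whose upper and lower tail probabilities have relative error at most $\delta\le1$. We prove that the tight price is $\Theta(1+\delta\sqrt d)$ (Theorems~\ref{thm:close} and~\ref{thm:lower}). Hence relative error $O(1/\sqrt d)$ is sufficient, and in the worst case necessary, for a constant-factor guarantee. Beyond that point the price grows linearly in the error until the error is a constant. By Theorem~\ref{thm:main}, it then stops growing.

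\begin{table}[t]
\centering
\caption{The price of strong revenue monotonicity. Each $\Theta(\cdot)$ bound is for the worst environment in the class.}
\begin{tabular}{lll}
\toprule
Environment & Previous bound & This paper\\
\midrule
Matroid & $1$ \cite{DHP} & \\
Any with $d=1$ & at most $n$ & $1$ (Thm.~\ref{thm:exact})\\
Any with $d\ge2$ & at least $1$ & more than $1$ (Thm.~\ref{thm:exact})\\
Degree $d$ & at most $n$ & $\Theta(\sqrt d)$ (Thms.~\ref{thm:main}, \ref{thm:lower})\\
Set system of rank $k$ & at most $n$ & $\Theta(\sqrt k)$ (Thms.~\ref{thm:main}, \ref{thm:lower})\\
Degree $d$, relative error $\delta$ & at most $n$ & $\Theta(1+\delta\sqrt d)$ (Thms.~\ref{thm:close}, \ref{thm:lower})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

Guo, Huang, and Zhang~\cite{GHZ} used strong revenue monotonicity to derive sample complexity bounds, and Brustle, Cai, and Daskalakis~\cite{BCD} used it to design robust single-item auctions. Arsenis, Drosis, and Kleinberg~\cite{ADK} studied Myerson's auction when some bidders' distributions are misspecified. They too found that matroids are the only downward-closed set systems without a loss. Dughmi, Roughgarden, and Sundararajan~\cite{DRS} gave an analogous result for the VCG auction. Ausubel and Milgrom~\cite{AM} showed that VCG payoffs lie in the core when welfare is submodular in the bidders. Our argument for $d=1$ combines their idea with the revenue accounting of~\cite{DHP,ADK}.

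Goel and Khani~\cite{GK} defined a price of revenue monotonicity that is different from ours: it measures the welfare lost by requiring revenue to be monotone in the bids. With several items, even the optimal revenue can fall when values rise~\cite{HR}, though only by a constant factor in many settings~\cite{RW,Yao}.

Free riding in public projects is a classical topic~\cite{Rob,MP}, and Xi and Xie~\cite{XX} studied robust mechanisms for such projects with many agents. Kleinberg and Yuan~\cite{KY} obtained bounds of order $1/\sqrt n$ on the ratio of revenue to welfare for public projects and general environments. They assume a known distribution from a restricted class, whereas we compare the revenues achievable with and without knowledge of the distribution.

Our proofs use two standard tools, Gaussian smoothing of a support function (see~\cite{ALST}) and the Margulis--Russo derivative formula~\cite{Russo}. Randomly scaling down bids also appears, for another purpose, in Babaioff, Kleinberg, and Slivkins~\cite{BKS}.

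\section{Preliminaries}

\paragraph{Notations.}
Value distributions are product distributions on $[0,1]^n$, and $D_i(t)$ is the CDF of the $i$-th marginal. We write $D\succeq\tD$ if $D_i(t)\le\tD_i(t)$ for all $i$ and $t$. For $0<\delta\le1$, we write $D\succeq_\delta\tD$ if for all $i$ and $t$:
\[
0\le\tD_i(t)-D_i(t)\le\delta\cdot\min\big\{\tD_i(t),\,1-\tD_i(t)\big\}.
\]
Integrals are oriented, so $\int_0^a=-\int_a^0$ when $a<0$.

\subsection{Single-parameter Auctions}

An environment is a polytope $\X\subset\R_+^n$ with at least two vertices. Its rank is $k=\max_{x\in\X}\|x\|_1$. An auction maps bids $v$ to an expected allocation $x(v)\in\X$ and nonnegative expected payments $p(v)$. It is \emph{truthful} if, whatever the others bid, bidding $v_i$ maximizes the utility $v_ix_i-p_i$ and makes it nonnegative. By Myerson~\cite{Myerson}, this holds if and only if $x_i$ is nondecreasing in $v_i$ and:
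\begin{equation}\label{eq:pay}
p_i(v)=\int_0^{v_i}\big(x_i(v)-x_i(t,v_{-i})\big)\,dt.
\end{equation}
Let $M(D)$ be the expected revenue of a truthful auction $M$ on $D$, and let $\OPT(D)=\sup_M M(D)$.

\begin{definition}
The \emph{robust revenues} of a prior $\tD$ are:
\[
\ROB(\tD)=\sup_M\inf_{D\succeq\tD}M(D),
\qquad
\ROB_\delta(\tD)=\sup_M\inf_{D\succeq_\delta\tD}M(D).
\]
The \emph{price of strong revenue monotonicity} of $\X$ is the supremum of $\OPT(\tD)/\ROB(\tD)$ over the priors with $\OPT(\tD)>0$.
\end{definition}

\subsection{Polytopes and Complementarity}

\begin{definition}
The \emph{degree of complementarity} $d$ of $\X$ is the largest number of positive coordinates of $x-x'$, over all ordered pairs $(x,x')$ of adjacent vertices.
\end{definition}

Let $h(y)=\max_{x\in\X}\ip yx$. For $\sigma>0$ and a standard Gaussian vector $N$, let $f(y)=\E h(y+\sigma N)$. This function is smooth and convex, has bounded derivatives, and satisfies $f\ge h$. Its gradient $\nabla f(y)\in\X$ is the expected maximizer of $\ip{y+\sigma N}{x}$. Consequently:
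\begin{equation}\label{eq:euler}
f(y)\le\ip y{\nabla f(y)}+\sigma\E h(N).
\end{equation}
Our positive results use the degree only through the next lemma.

\begin{lemma}\label{lem:hessian}
Let $H=\nabla^2f(y)$. For every $\chi\in\R^n$:
\[
\sum_{i\ne j}\chi_i\chi_jH_{ij}\le2d\sum_i\chi_i^2H_{ii}.
\]
If $d=1$, then $H_{ij}\le0$ for all $i\ne j$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the density of $\sigma N$, and let $C_x$ be the normal cone of a vertex $x$. Then $\nabla f(y)=\sum_x x\int_{C_x}\gamma(z-y)\,dz$. The facets of $C_x$ are the sets $C_x\cap C_{x'}$ for the vertices $x'$ adjacent to $x$, with inward normals $x-x'$. The divergence theorem gives:
\[
H=\sum_{\text{edges }\{x,x'\}}\frac{(x-x')(x-x')^\top}{\|x-x'\|_2}\int_{C_x\cap C_{x'}}\gamma(z-y)\,dS(z).
\]
Each edge vector $e=x-x'$ has at most $d$ positive and at most $d$ negative coordinates. By Cauchy--Schwarz, $\ip\chi e^2\le2d\sum_i\chi_i^2e_i^2$. If $d=1$, then also $e_ie_j\le0$ for $i\ne j$. Summing over the edges proves both claims.
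\end{proof}

\subsection{Discrete Priors and Virtual Values}

Call a prior \emph{discrete} if every marginal has a finite support that contains $0$. A standard rounding argument (cf.~\cite{DHP,GN}) reduces our problem to such priors.

\begin{lemma}\label{lem:discrete}
If $\ROB(\tD)\ge c\cdot\OPT(\tD)$ for all discrete priors, then this holds for all priors. The same is true of $\ROB_\delta$.
\end{lemma}

\begin{proof}
Suppose that we pass the bids through nondecreasing maps $m_i$ with $m_i(t)\le t+\beta$ before applying a monotone allocation rule. The new rule is monotone. Fix the other bids, let $a$ be bidder $i$'s original allocation curve, and let $z=m_i(v_i)$. By Eqn.~\eqref{eq:pay}, the new payment is:
\[
\int_0^{v_i}\big(a(z)-a(m_i(t))\big)dt
\ge\int_0^{\max\{z-\beta,0\}}\big(a(z)-a(t+\beta)\big)dt
\ge\int_0^z\big(a(z)-a(t)\big)dt-\beta a(z).
\]
So we earn at least the original revenue on the mapped bids, minus $\beta k$.

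Obtain $D^\beta$ from $D$ by rounding each value down to a multiple of $\beta$, and then replacing it by $0$ independently with probability $\beta$. This operation preserves both $\succeq$ and $\succeq_\delta$. The auctioneer can apply it to the bids at no loss, since it never raises a bid. Hence $\ROB(\tD)\ge\ROB(\tD^\beta)$, and likewise for $\ROB_\delta$.

Next, for each cell $[j\beta,(j+1)\beta)$ of positive probability, draw a point from $\tD_i$ conditioned on the cell. Let $m_i(t)$ be the point of the last such cell with $j\beta\le t$, or $0$ if there is none. These maps turn a rounded sample into a sample of $\tD$. Since revenue is nonnegative, $\OPT(\tD^\beta)\ge(1-\beta)^n(\OPT(\tD)-\beta k)$. Now let $\beta\to0$.
\end{proof}

\paragraph{Optimal Auction.}
Let $\tD_i$ have atoms $0=a_0<a_1<\dots<a_m$. For $u_i\sim\tD_i$, let $q_j=\Pr[u_i\ge a_j]$, and set $a_{m+1}=\infty$ and $q_{m+1}=0$. The ironed revenue curve $R_i$ is the least concave function on $[0,1]$ above the origin and the points $(q_j,a_jq_j)$. For $t\in[a_j,a_{j+1})$, the virtual value $\varphi_i(t)$ is the slope of $R_i$ on $(q_{j+1},q_j)$. Virtual values always refer to the prior. For a true value $v_i\sim D_i$, we write:
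\[
\xi_i=\varphi_i(u_i),\qquad w_i=\varphi_i(v_i).
\]
The function $\varphi_i$ is nondecreasing, and $\E\xi_i=R_i(1)=0$.

Fix the other bids, and suppose that bidder $i$'s allocation rises by $\alpha_j$ from $a_{j-1}$ to $a_j$. By Eqn.~\eqref{eq:pay}, it pays at most $\sum_{j\le l}a_j\alpha_j$ at value $a_l$. Its expected payment under the prior is therefore at most $\sum_jR_i(q_j)\alpha_j=\E[\xi_ix_i]$, with equality if the allocation depends on the bid only through $\varphi_i$. Myerson's auction picks a maximizer of virtual welfare as a function of the virtual values, so (see also~\cite{Elkind}):
\[
\OPT(\tD)=\E h(\xi).
\]

\paragraph{Thresholds.}
For $\omega\le\max\varphi_i$, let $\pi_i(\omega)$ be the smallest value whose virtual value is at least $\omega$. For larger $\omega$, set $\pi_i(\omega)=0$. The revenues from serving bidder $i$ exactly when its virtual value is at least $\omega$, under the prior and under the true distribution, are:
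\[
\rho_i(\omega)=\pi_i(\omega)\Pr[\xi_i\ge\omega],
\qquad
r_i(\omega)=\pi_i(\omega)\Pr[w_i\ge\omega].
\]
The quantile $\Pr[\xi_i\ge\omega]$ is a corner or an endpoint of $R_i$, so $\rho_i(\omega)=\E[\xi_i\mathbf 1_{\xi_i\ge\omega}]$. In particular, $\pi_i(\omega)\ge\omega$ whenever $\omega\le\max\varphi_i$. If $D\succeq\tD$, it follows that:
\begin{equation}\label{eq:threshold}
r_i(\omega)\ge\rho_i(\omega)+\max\{\omega,0\}\big(\Pr[w_i\ge\omega]-\Pr[\xi_i\ge\omega]\big)\ge\rho_i(\omega).
\end{equation}

\begin{lemma}\label{lem:payment}
Let $D\succeq\tD$. Suppose that bidder $i$ receives $a(w_i)$, where $a$ is smooth and nondecreasing. Then its expected payment is at least each of:
\[
\E\big[\xi_i\,a(\xi_i)\big]
\qquad\text{and}\qquad
\E\int_0^{w_i}\omega\,a'(\omega)\,d\omega.
\]
\end{lemma}

\begin{proof}
The expected payment is $\int r_i(\omega)a'(\omega)d\omega$. Since $\E\xi_i=0$, the first quantity equals $\int\rho_i(\omega)a'(\omega)d\omega$, and Eqn.~\eqref{eq:threshold} applies. For the second, we have $r_i(\omega)\ge\omega\Pr[w_i\ge\omega]$ when $\omega>0$. When $\omega<0$:
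\[
r_i(\omega)\ge\rho_i(\omega)=\E[-\xi_i\mathbf 1_{\xi_i<\omega}]\ge|\omega|\Pr[\xi_i<\omega]\ge|\omega|\Pr[w_i<\omega].
\]
Integrating these two bounds against $a'$ gives the claim.
\end{proof}

\section{Exact Strong Revenue Monotonicity}

We first identify the environments in which underestimation costs nothing.

\begin{theorem}\label{thm:exact}
The price of strong revenue monotonicity is $1$ if and only if $d=1$. When $d=1$, Myerson's auction for any discrete prior $\tD$ earns at least $\OPT(\tD)$ on every $D\succeq\tD$.
\end{theorem}

The environments with $d=1$ include all generalized polymatroids, whose edges are parallel to unit vectors or to differences of two unit vectors~\cite{Fujishige}, and all their coordinate-wise rescalings. Examples are matroid bases, quota constraints such as (E2), and position auctions with bidder-specific quality scores.

\begin{proof}
\textbf{Sufficiency.}
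Let $d=1$. By Lemma~\ref{lem:discrete}, it is enough to prove the second statement. Couple the values independently across bidders so that $\xi\le w$, and let $x(y)$ be the maximizer chosen at virtual values $y$.

Fix $i$ and $w_{-i}$. Let $t_0<t_1<\cdots$ be the range of $\varphi_i$, let $a(t)=x_i(t,w_{-i})$, and let $\alpha_j=a(t_j)-a(t_{j-1})\ge0$. Since $h(t_j,w_{-i})-h(t_{j-1},w_{-i})\ge(t_j-t_{j-1})a(t_{j-1})$, the quantity $t\,a(t)-h(t,w_{-i})$ rises by at most $t_j\alpha_j$ from $t_{j-1}$ to $t_j$. Thus:
\[
w_i\,a(w_i)-\big(h(w)-h(\xi_i,w_{-i})\big)\le\xi_i\,a(\xi_i)+\sum_{j:\,\xi_i<t_j\le w_i}t_j\alpha_j.
\]
By Eqn.~\eqref{eq:threshold}, the right side has expectation at most $\sum_jr_i(t_j)\alpha_j$, which is bidder $i$'s expected payment. Summing over the bidders, the revenue is at least:
\[
\E\Big[h(w)-\sum_i\big(h(w)-h(\xi_i,w_{-i})\big)\Big].
\]
By Lemma~\ref{lem:hessian} with $\sigma\to0$, the gain in $h$ from raising one coordinate is nonincreasing in the other coordinates. Moving from $\xi$ to $w$ one coordinate at a time therefore shows that the sum is at most $h(w)-h(\xi)$. Hence the revenue is at least $\E h(\xi)$.

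\medskip\noindent\textbf{Necessity.}
Let $d\ge2$. After renaming bidders, there are adjacent vertices $x^-,x^+$ such that $e=x^+-x^-$ has $e_1,e_2>0$. Choose $c$ whose maximizers over $\X$ form exactly this edge. For $i=1,2$, let $\ell_i=c_i-\epsilon/e_i$ and $m_i=c_i+2\epsilon/e_i$. Call $y$ \emph{ordinary} if $y_i\in\{\ell_i,m_i\}$ for $i\le2$ and $y_i=c_i$ for $i\ge3$.

Fix $\epsilon>0$ small enough that all four ordinary vectors are maximized only on the edge. The unique maximizer is then $x^-$ if $(y_1,y_2)=(\ell_1,\ell_2)$, and $x^+$ otherwise. So for ordinary $y$:
\begin{equation}\label{eq:ordinary}
h(y)=\ip y{x^+}+2\epsilon\cdot\mathbf 1_{(y_1,y_2)=(\ell_1,\ell_2)}.
\end{equation}

Let $\xi^\circ$ be a uniformly random ordinary vector, and let $B=1+\max\|\xi^\circ\|_\infty$. For small $\beta>0$, define independent variables with mean zero by:
\[
\xi_i=\begin{cases}
B/\beta&\text{with probability }\beta;\\
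\xi_i^\circ&\text{with probability }1-2\beta;\\
-\big(B+(1-2\beta)\E\xi_i^\circ\big)/\beta&\text{with probability }\beta.
\end{cases}
\]
These are the virtual values of the discrete prior $\tD$ in which the outcome $\xi_i=t$ has value $\pi_i(t)=\E[\xi_i\mid\xi_i\ge t]$. A common rescaling puts the values in $[0,1]$ and does not affect the argument. Obtain $D\succeq\tD$ by moving all the mass of $\ell_i$ to $m_i$ for $i=1,2$, and couple $w$ with $\xi$ accordingly.

The restriction of a truthful auction to the support of $\tD$ is a finite table $x$ of points of $\X$, which we index by virtual values. Let $\alpha_i(t,y_{-i})$ be the increase in $x_i$ from the preceding virtual value to $t$. The auction's revenues on $\tD$ and on $D$ are at most, respectively:
\[
L(x)=\E\ip\xi{x(\xi)},
\qquad
L'(x)=\sum_i\E\sum_t r_i(t)\,\alpha_i(t,w_{-i}).
\]

Suppose that $L(x)=\OPT(\tD)$, so that the table maximizes virtual welfare everywhere. We estimate $L'(x)$ as $\beta\to0$, uniformly over such tables. On the range of $\varphi_i$ we have $r_i(t)=\rho_i(t)$, except that $r_i(m_i)=\rho_i(m_i)+O(1)$ for $i\le2$. Moreover, $\alpha_i(m_i,w_{-i})=0$ unless some other bidder takes an extreme value, which has probability $O(\beta)$. Therefore:
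\[
L'(x)=\sum_i\E\big[\xi_i\,x_i(\xi_i,w_{-i})\big]+O(\beta)
=\E\big[h(w)-\ip{w-\xi}{x^+}\big]+O(\beta).
\]
For the second equality, note that $\xi_ix_i(\xi_i,w_{-i})$ differs from $w_ix_i(w)$ only if $i\le2$ and $\xi_i=\ell_i$. In that case both terms are bounded, and both allocations equal $x_i^+$ unless another bidder takes an extreme value.

Since $h$ is Lipschitz and $w-\xi$ is bounded, Eqn.~\eqref{eq:ordinary} now gives $L'(x)=\OPT(\tD)-\epsilon/2+O(\beta)$. Fix $\beta$ small enough that this is less than $\OPT(\tD)$. Then $\min\{L(x),L'(x)\}<\OPT(\tD)$ for every table. The tables form a compact set, so $\ROB(\tD)<\OPT(\tD)$.
\end{proof}

\section{Approximate Strong Revenue Monotonicity}

\subsection{Arbitrary Underestimation}

\begin{theorem}\label{thm:main}
In every environment with degree of complementarity $d$, every prior $\tD$ satisfies:
\[
\ROB(\tD)\ge\frac{\OPT(\tD)}{48\sqrt d}.
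\]
\end{theorem}

By Lemma~\ref{lem:discrete}, we may assume that $\tD$ is discrete. Let $T=\OPT(\tD)>0$, and choose $\sigma>0$ with $\sigma\E h(N)\le T/200$.

\paragraph{The Auctions.}
For a sampling rate $0<s\le\frac12$ and a scale $0<\eta\le1$, the auction $M_{s,\eta}$ works as follows.
\begin{enumerate}
\item Independently make each bidder \emph{simulated} with probability $\frac12$, \emph{active} with probability $s$, and \emph{idle} otherwise.
\item For each bidder, independently draw $\lambda_i$ uniformly from $[0,1]$, and draw a fresh sample from $\tD_i$ with virtual value $\xi_i$. Give the bidder the weight:
\[
y_i=\begin{cases}
\lambda_i^2\,\xi_i&\text{if it is simulated;}\\
\eta\,\lambda_i^2\,w_i&\text{if it is active;}\\
0&\text{if it is idle.}
\end{cases}
\]
\item Pick $x\in\X$ maximizing $\ip{y+\sigma N}x$, and charge the payments in Eqn.~\eqref{eq:pay}.
\end{enumerate}
This auction is truthful for every outcome of its coins, and only active bidders pay. The auction behind Theorem~\ref{thm:main} draws $(s,\eta)$ from a distribution that depends only on $d$.

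\paragraph{Intuition.}
At scale $1$, an active bidder faces the same thresholds as a simulated one, and its value is stochastically higher. So the revenue is at least about $s$ times the virtual welfare that the simulated bidders receive. The danger is that the active bidders jointly displace the simulated ones while none of them is pivotal.

To control this, we compare sampling with scaling. Hearing a $1/\sqrt d$ fraction of the bidders at full scale gives nearly the same welfare as hearing half of them at scale about $1/\sqrt d$, unless one of the auctions in between has large revenue. At a small scale $\eta$, a pivotal bidder pays at least $1/\eta$ times its threshold weight, while only $O(d)$ bidders take part in any one change of allocation. The displacement is then about $d\eta$ times the revenue at worst. The losses $1/s$ and $d\eta$ balance at $\sqrt d$.

\paragraph{A Potential Function.}
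Fix $D\succeq\tD$, and abbreviate $M_{s,\eta}(D)$ to $M_{s,\eta}$. Let $g$ equal $y$ on the simulated bidders and $0$ elsewhere. Define:
\[
\Psi(s,\eta)=\E f(y),
\qquad
b_i(t)=\E\,\partial_if(t,y_{-i}),
\qquad
G=\E\ip g{\nabla f(y)}=\frac12\sum_i\E\big[\lambda_i^2\xi_i\,b_i(\lambda_i^2\xi_i)\big].
\]
The smooth nondecreasing function $b_i$ gives bidder $i$'s expected allocation at weight $t$, whatever its role. Both $b_i$ and $G$ depend on $(s,\eta)$, but the law of $g$ does not. Since $\E[g\mid\xi]=\xi/6$, Jensen's inequality gives:
\begin{equation}\label{eq:start}
\E f(g)\ge\E h(g)\ge T/6.
\end{equation}

Let $P_i(\lambda)$ be bidder $i$'s expected payment given that it is active and $\lambda_i=\lambda$. Then $M_{s,\eta}=s\sum_i\E P_i(\lambda_i)$. Applying Lemma~\ref{lem:payment} with $a(\omega)=b_i(\eta\lambda^2\omega)$, we get:
\begin{equation}\label{eq:two}
P_i(\lambda)\ge\E\big[\xi_i\,b_i(\eta\lambda^2\xi_i)\big],
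\qquad
P_i(\lambda)\ge\frac1{\eta\lambda^2}\,\E\int_0^{\eta\lambda^2w_i}t\,b_i'(t)\,dt.
\end{equation}

We need three inequalities that relate $\Psi$ to revenue. Subscripts on $\Psi$ denote partial derivatives. The first inequality compares scaling with sampling.

\begin{lemma}\label{lem:trade}
We have $0\le\eta\Psi_\eta-s\Psi_s\le\eta M_{s,\eta}$.
\end{lemma}

\begin{proof}
Raising $s$ turns idle bidders into active ones, and raising $\eta$ scales the active weights. Hence:
\[
\Psi_s=\sum_i\E\int_0^{\eta\lambda_i^2w_i}b_i(t)\,dt,
\qquad
\eta\Psi_\eta=s\sum_i\E\big[\eta\lambda_i^2w_i\,b_i(\eta\lambda_i^2w_i)\big].
\]
Integrating by parts:
\[
\eta\Psi_\eta-s\Psi_s=s\sum_i\E\int_0^{\eta\lambda_i^2w_i}t\,b_i'(t)\,dt.
\]
Each integral is nonnegative, for either sign of $w_i$. The upper bound follows from the second part of Eqn.~\eqref{eq:two} and $\lambda_i\le1$.
\end{proof}

The second inequality converts the welfare of the simulated bidders into revenue.

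\begin{lemma}\label{lem:end}
At $\eta=1$, we have $G\le M_{s,1}/(2s)$ and:
\[
\Psi-s\Psi_s\le\Big(\frac1{2s}+1\Big)M_{s,1}+\frac T{200}.
\]
\end{lemma}

\begin{proof}
The first part of Eqn.~\eqref{eq:two} gives $G\le\frac12\sum_i\E[\lambda_i^2P_i(\lambda_i)]\le M_{s,1}/(2s)$. By Eqn.~\eqref{eq:euler}, $\Psi\le G+\Psi_\eta+T/200$. Finally, $\Psi_\eta-s\Psi_s\le M_{s,1}$ by Lemma~\ref{lem:trade}.
\end{proof}

The third inequality bounds the joint effect of the active bidders. It is the reason for the multipliers $\lambda_i^2$.

\begin{lemma}\label{lem:curve}
We have $s^2\Psi_{ss}\le4d\,\eta M_{s,\eta}$.
\end{lemma}

\begin{proof}
For any smooth function $\psi$ and any $z\in\R$, integration by parts gives:
\begin{equation}\label{eq:parts}
\int_0^1\big(\psi(\lambda^2z)-\psi(0)\big)\,d\lambda=\int_0^12z\lambda(1-\lambda)\,\psi'(\lambda^2z)\,d\lambda.
\end{equation}
Let $\chi_i=2\eta w_i\lambda_i(1-\lambda_i)$ if bidder $i$ is active, and $\chi_i=0$ otherwise. The law of $y_i$ is affine in $s$, and by Eqn.~\eqref{eq:parts}:
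\[
s\,\frac{\partial}{\partial s}\E\psi(y_i)=\E\big[\chi_i\psi'(y_i)\big].
\]
The pairs $(y_i,\chi_i)$ are independent across bidders. Applying the last identity in two distinct coordinates, and then Lemma~\ref{lem:hessian}:
\[
s^2\Psi_{ss}=\E\sum_{i\ne j}\chi_i\chi_j\,\partial_i\partial_jf(y)\le2d\sum_i\E\big[\chi_i^2\,b_i'(y_i)\big].
\]
Each term on the right equals:
\[
\E\big[\chi_i^2\,b_i'(y_i)\big]=4s\eta^2\,\E\int_0^1w_i^2\,\mu^2(1-\mu)^2\,b_i'(\eta\mu^2w_i)\,d\mu.
\]
To compare it with the payment, substitute $t=\eta\mu^2w_i$ in the second part of Eqn.~\eqref{eq:two} and average over $\lambda$:
\begin{align*}
\E P_i(\lambda_i)
&\ge2\eta\,\E\int_0^1\frac1{\lambda^2}\int_0^\lambda w_i^2\,\mu^3\,b_i'(\eta\mu^2w_i)\,d\mu\,d\lambda\\
&=2\eta\,\E\int_0^1w_i^2\,\mu^2(1-\mu)\,b_i'(\eta\mu^2w_i)\,d\mu.
\end{align*}
So $\E[\chi_i^2b_i'(y_i)]\le2\eta s\E P_i(\lambda_i)$, and summing over $i$ proves the lemma.
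\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar M_{s,\eta}$ be the auction that draws $z$ with density $s/z^2$ on $[s/2,s]$ and runs $M_{z,\eta}$. The same symbol denotes its revenue on $D$. Define:
\[
K(s,\eta)=2\Psi(s/2,\eta)-\Psi(s,\eta)=\int_{s/2}^s\frac s{z^2}\big(\Psi(z,\eta)-z\Psi_s(z,\eta)\big)\,dz.
\]
Lemmas~\ref{lem:trade}, \ref{lem:curve}, and~\ref{lem:end} give, in this order:
\begin{align}
\eta K_\eta-sK_s&\ge-\eta M_{s,\eta},\label{eq:K1}\\
sK_s=-s\int_{s/2}^s\Psi_{ss}(z,\eta)\,dz&\ge-4d\,\eta\bar M_{s,\eta},\label{eq:K2}\\
K(s,1)&\le\Big(\frac1s+1\Big)\bar M_{s,1}+\frac T{200}.\label{eq:K3}
\end{align}

Let $\theta=1/\sqrt{2d}$ and $s(\eta)=\min\{\frac12,\frac\theta{2\eta}\}$. We follow $K(s(\eta),\eta)$ as $\eta$ goes from $0$ to $1$. Its limit at $\eta=0$ is $\E f(g)$, which is at least $T/6$ by Eqn.~\eqref{eq:start}. For $\eta<\theta$ the sampling rate is constant, so by Eqns.~\eqref{eq:K1} and~\eqref{eq:K2} its derivative is:
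\[
K_\eta\ge-M_{1/2,\eta}-4d\,\bar M_{1/2,\eta}.
\]
For $\eta>\theta$ the product $s\eta$ is constant, so by Eqn.~\eqref{eq:K1} its derivative is:
\[
K_\eta-\frac s\eta K_s\ge-M_{s(\eta),\eta}.
\]
Integrating, and applying Eqn.~\eqref{eq:K3} at the endpoint $(\theta/2,1)$:
\[
\frac T6-\frac T{200}\le\Big(\frac2\theta+1\Big)\bar M_{\theta/2,1}+4d\int_0^\theta\bar M_{1/2,\eta}\,d\eta+\int_0^1M_{s(\eta),\eta}\,d\eta.
\]
The right side is a nonnegative combination of revenues of truthful auctions. Its coefficients do not depend on $D$, and they total $2/\theta+4d\theta+2=4\sqrt{2d}+2$. Choosing an auction at random in proportion to these coefficients therefore earns, on every $D\succeq\tD$, at least:
\[
\frac{1/6-1/200}{4\sqrt{2d}+2}\,T\ge\frac T{48\sqrt d}.\qedhere
\]
\end{proof}

\begin{remark}
Every positive semidefinite matrix satisfies the first inequality of Lemma~\ref{lem:hessian} with $d=n$. Hence the bound $48\sqrt n$ holds for every compact convex set of feasible allocations, whether or not it is a polytope.
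\end{remark}

\subsection{Underestimation with Small Relative Error}

When the prior is nearly accurate, the auctioneer can afford to hear more bidders. A single auction from the same family suffices.

\begin{theorem}\label{thm:close}
In every environment with degree of complementarity $d$, for every prior $\tD$ and every $0<\delta\le1$:
\[
\ROB_\delta(\tD)\ge\frac{\OPT(\tD)}{25(1+\delta\sqrt d)}.
\]
\end{theorem}

\begin{proof}
We again assume that $\tD$ is discrete and keep the notation above. Run $M_{s,1}$ with $s=\min\{\frac12,\frac1{4\delta\sqrt d}\}$. Fix $D\succeq_\delta\tD$. For $0\le z\le1$, let $F(z)$ be the value of $\E f(y)$ when each bidder's true distribution is $(1-z)\tD_i+zD_i$. We will bound the terms of the identity:
\begin{equation}\label{eq:taylor}
F(1)-F'(1)=F(0)-\int_0^1zF''(z)\,dz.
\end{equation}

At $z=0$, the active weights have mean zero given the roles and $g$. So $F(0)\ge\E h(g)$ by Jensen's inequality.

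At $z=1$, the monotonicity of $b_i$ gives $\int_0^ab_i\le a\,b_i(a)$ for every real $a$. Hence:
\[
F'(1)=s\Psi_s-s\sum_i\E\int_0^{\lambda_i^2\xi_i}b_i(t)\,dt\ge s\Psi_s-2sG.
\]
By both parts of Lemma~\ref{lem:end}:
\begin{equation}\label{eq:left}
F(1)-F'(1)\le\Big(\frac1{2s}+2\Big)M_{s,1}+\frac T{200}\le3(1+\delta\sqrt d)M_{s,1}+\frac T{200}.
\end{equation}

It remains to bound $F''(z)$. From here on, $b_i$ and $G$ refer to the distribution at parameter $z$. Define:
\[
\zeta_i(t)=\Pr[\lambda_i^2w_i\ge t]-\Pr[\lambda_i^2\xi_i\ge t],
\qquad
\tau_i(t)=\begin{cases}\Pr[\lambda_i^2\xi_i\ge t]&\text{if }t>0;\\ \Pr[\lambda_i^2\xi_i<t]&\text{if }t\le0.\end{cases}
\]
Since $D\succeq_\delta\tD$, we have $0\le\zeta_i\le\delta\tau_i$. For every bounded measurable $\kappa$, the substitution $t=\lambda_i^2\xi_i$ gives:
\[
\E\big[2|\xi_i|\lambda_i(1-\lambda_i)\,\kappa(\lambda_i^2\xi_i)\big]=\int\tau_i(t)\kappa(t)\,dt.
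\]
Let $\chi_i=4|\xi_i|\lambda_i(1-\lambda_i)\,\zeta_i(y_i)/\tau_i(y_i)$ if bidder $i$ is simulated, where $0/0=0$, and let $\chi_i=0$ otherwise. The law of $y_i$ is affine in $z$, and for every smooth $\psi$:
\[
\frac\partial{\partial z}\E\psi(y_i)=s\int\zeta_i(t)\psi'(t)\,dt=s\,\E\big[\chi_i\psi'(y_i)\big].
\]
As in Lemma~\ref{lem:curve}, it follows that $F''(z)\le2ds^2\sum_i\E[\chi_i^2b_i'(y_i)]$. Here:
\[
\E\big[\chi_i^2\,b_i'(y_i)\big]\le2\delta^2\,\E\int_0^1\xi_i^2\cdot4\mu^2(1-\mu)^2\,b_i'(\mu^2\xi_i)\,d\mu.
\]
On the other hand, since $\E\xi_i=0$:
\[
\E\big[\lambda_i^2\xi_i\,b_i(\lambda_i^2\xi_i)\big]
=\E\big[\lambda_i^2\xi_i\big(b_i(\lambda_i^2\xi_i)-b_i(0)\big)\big]
=\E\int_0^1\xi_i^2\cdot\tfrac23\mu(1-\mu^3)\,b_i'(\mu^2\xi_i)\,d\mu.
\]
We have $4\mu^2(1-\mu)^2\le\frac23\mu(1-\mu^3)$ on $[0,1]$, because $7\mu^2-5\mu+1>0$. Therefore $\sum_i\E[\chi_i^2b_i'(y_i)]\le4\delta^2G$. Also $G\le\E h(g)$, because $\nabla f(y)\in\X$. By the choice of $s$:
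\[
F''(z)\le8ds^2\delta^2\,\E h(g)\le\tfrac12\E h(g).
\]
So the right side of Eqn.~\eqref{eq:taylor} is at least $\frac34\E h(g)\ge T/8$. The theorem follows from Eqn.~\eqref{eq:left}, since $\frac13(\frac18-\frac1{200})=\frac1{25}$.
\end{proof}

\subsection{Matching Lower Bound}

Both guarantees are optimal up to constant factors, already for identically distributed binary values.

\begin{theorem}\label{thm:lower}
For every $d\ge1$, there are a set system whose degree of complementarity and rank both equal $d$, and a prior $\tD$ with $\OPT(\tD)>0$, such that for every $0<\delta\le1$:
\[
\ROB(\tD)\le\ROB_\delta(\tD)\le\frac8{\delta\sqrt d}\,\OPT(\tD).
\]
\end{theorem}

Taking $\delta=1$ matches Theorem~\ref{thm:main}. Together with the trivial bound $\ROB_\delta(\tD)\le\OPT(\tD)$, the general case matches Theorem~\ref{thm:close}.

\begin{proof}
Consider one public project shared by $d$ bidders, so that $\X$ is the segment from $(0,\dots,0)$ to $(1,\dots,1)$. Under $D^q$, each value is $1$ with probability $q$ and is $0$ otherwise. Let $\tD=D^{1/2}$. Its virtual values are independent uniform signs, whose sum $S$ has $\E S^2=d$ and $\E S^4\le3d^2$. By H\"older's inequality:
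\[
\OPT(\tD)=\frac12\E|S|\ge\frac12\cdot\frac{(\E S^2)^{3/2}}{(\E S^4)^{1/2}}\ge\frac{\sqrt d}4.
\]

Take any truthful auction $M$, and let $a(v)\in[0,1]$ be the probability that it builds the project. The function $a$ is nondecreasing. A bidder with value $0$ pays nothing, and a bidder $i$ with value $1$ pays at most $a(1,v_{-i})-a(0,v_{-i})$. By the Margulis--Russo formula:
\[
M(D^q)\le\sum_i\E_{v\sim D^q}\big[a(1,v_{-i})-a(0,v_{-i})\big]=\frac{\partial}{\partial q}\E_{v\sim D^q}a(v).
\]
The right side integrates to at most $1$ over $q\in[\frac12,\frac{1+\delta}2]$. Hence $M(D^q)\le2/\delta$ for some $q$ in this interval, and every such $q$ satisfies $D^q\succeq_\delta\tD$.
\end{proof}

\end{document}
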